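# KOLMOGOROV WIDTHS AND OPTIMAL TESTS OF FIT FOR LINEAR MODELS UNDER AN ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear hypothesis about a regression function is tested against a smoothness class. The design is fixed and arbitrary, and distance is measured at the design points. For Gaussian errors with known variance $\sigma^2$, we show that the squared optimal separation distance is $\min_k(\sigma^2\sqrt k+d_k^2)$ up to constants, where $d_k$ are the Kolmogorov widths of the class on the design, modulo the hypothesis. The class has to satisfy a weak cotype 2 condition. This holds for every class given by a convex, quadratically convex and orthosymmetric constraint on coefficients, such as a Besov body with $p,q\ge2$, and the constants then depend only on the error probabilities. Under the same assumptions, every test is dominated up to a constant factor, for all radii of the class at once, by a multilevel $\chi^2$-test. For multivariate Hölder classes of any order we express the answer through a clustering cost of the design, up to an additive $\sigma^2$ and design-free constants.

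*AMS Subject Classification:* 62G10; secondary 62C20, 41A46, 46B07.

*Keywords and phrases:* adaptive test, irregular design, Kolmogorov width, linear hypothesis, weak cotype.

## 1. Introduction

Consider observations
$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,\tag{1.1}$$
taken at fixed points $X_i$ of an arbitrary set, with independent centered errors of variance $\sigma^2$. The hypothesis is that $f$ lies in a given linear space $V$, for example the affine functions. The values $f(X_i)$ may be replaced by other linear functionals of $f$, and we call such a family a design too.

We identify a function with its vector of values and write $|\cdot|$ for the Euclidean norm. Let $\Pi$ be the orthogonal projector onto $H=V^\perp\subset\mathbb R^n$, let $m=\dim H\ge1$, and put $\theta=\Pi f$. Then $|\theta|/\sqrt n$ is the empirical $L_2$-distance from $f$ to the hypothesis.

Under the alternative, $f\in V+\mathcal F$ for a symmetric convex class $\mathcal F$. Design, hypothesis and class enter the problem through the set $K=\overline{\Pi\mathcal F}$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The separation distance of a test $\phi$ and the optimal separation distance are
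$$\rho(\phi,K)=\inf\{\rho\ge0:\ \boldsymbol P_f(\phi=0)\le\beta\ \text{ whenever }\theta\in K,\ |\theta|>\rho\},\qquad \rho^*(K)=\inf_\phi\rho(\phi,K).$$
The last infimum is over tests of level $\alpha$.

The oldest general method, due to Neyman (1937), projects the data on a subspace and rejects when the projection is long. Ingster (1993) showed that such $\chi^2$-tests are rate optimal for Hölder and Sobolev classes in white noise, and Spokoiny (1996) found the price of adapting to the class. Our starting point is Spokoiny (2001), where a levelwise $\chi^2$-test of linearity is built with irregular designs in mind. Its power is bounded under a regularity condition on the design, and its optimality is established for equidistant points. Horowitz and Spokoiny (2001), Guerre and Lavergne (2005) and Ingster and Sapatinas (2009) treat regular multivariate designs. Baraud, Huet and Laurent (2003) bound the power of combined $F$-tests under any design. These results leave open whether, on a given irregular design, a different kind of test can do much better.

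The difficulty lies in the lower bound. Matching bounds are known for ellipsoids and $\ell_p$-bodies, see Baraud (2002) and Wei and Wainwright (2020). Neykov (2023) obtained them for all quadratically convex orthosymmetric sets, and Jia and Polyanskiy (2025) gave a lower bound for other orthosymmetric convex sets. Orthosymmetry allows a prior with independent random signs. A smoothness class has this symmetry in its wavelet coefficients, but an irregular design destroys it: a box of coefficients becomes a general zonotope.

The situation in estimation is similar. Donoho, Liu and MacGibbon (1990) proved that projection estimators are optimal up to a constant on quadratically convex orthosymmetric sets. The extensions to polytopes by Javanmard and Zhang (2012), and to linear images and indirect observations by Juditsky and Nemirovski (2018), lose a logarithmic factor.

The aim of this paper is to dispense with orthosymmetry at no loss in order. Our main result, Theorem 3.1, states that for Gaussian errors with known variance
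$$\rho^*(K)^2\asymp\min_{k\ge0}\big\{\sigma^2\sqrt k+d_k(K)^2\big\},\tag{1.2}$$
and that a $\chi^2$-test attains this order. It holds under a geometric condition (W), which covers all linear images of quadratically convex orthosymmetric convex sets. For these the constants depend only on $\alpha$ and $\beta$. They do not depend on the design, the number of covariates, the smoothness or $V$. We also prove three further results.

- Theorem 3.2 describes, up to constants, all separation distances that a single test can achieve when the radius of the class is unknown.
- Theorem 3.3 gives an explicit formula for multivariate Hölder classes, and a test adapting to their order within a fixed interval.
- Theorem 3.4 shows that (W) is necessary and sufficient for the analogous statement in estimation, and nearly necessary for (1.2) to hold under all designs.

The lower bounds come from a new construction of the prior. A large width forces some projection of $K$ to contain a large ball. The Borsuk–Ulam theorem converts this into exponentially many separated points of $K$ itself, all close to the origin. An exponential tilt of these points yields a sub-Gaussian prior.

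As in the power bounds of Spokoiny (2001), distance is always measured at the design points. We make no claim about other distances or about sharp constants.

Section 2 describes the tests and Section 3 states the results. They are proved in Section 4. The Appendix contains the general facts about convex sets, priors and quadratic forms on which the proofs rest.

## 2. Testing procedure

### 2.1. Preliminaries

Unless stated otherwise, $K$ is a compact symmetric convex subset of a Euclidean space. Its support function, Gaussian width and Kolmogorov widths are
$$h_K(y)=\max_{\theta\in K}\langle y,\theta\rangle,\qquad \ell(K)=\boldsymbol E\,h_K(g),\qquad d_k(K)=\min_{\dim S\le k}\ \max_{\theta\in K}\operatorname{dist}(\theta,S).$$
Here $g$ is a standard normal vector and $S$ is a linear subspace. We write $P_S$ for the orthogonal projector onto $S$. The letters $c,C$ denote positive constants that may change from line to line.

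The lower bounds use the following condition, with a constant $\kappa\ge1$.

**(W)** For every linear map $T$ into a Euclidean space and every $k\ge0$,
$$\sqrt{k+1}\;d_k(TK)\le\kappa\,\ell(TK).$$

Up to the normalization of $\kappa$, this says that the seminorm $h_K$ has weak cotype 2. The notion is due to Milman and Pisier (1986), and it is implied by cotype 2; see Pisier (1989, Chapter 10). Condition (W) passes to linear images. If it holds for $K$ and $K\subset K'\subset aK$, it holds for $K'$ with constant $a\kappa$.

A set $\mathcal A$ of sequences $(a_I)$ is *orthosymmetric* if it is invariant under changes of signs. It is *quadratically convex* if $\{(a_I^2):a\in\mathcal A\}$ is convex.

**Lemma 2.1.** *Let $\mathcal F=\{\sum_Ia_I\psi_I:\ a\in\mathcal A\}$, where $(\psi_I)$ is any countable system of functions and $\mathcal A$ is convex, orthosymmetric and quadratically convex. Assume that the series converge on the design and that $K$ is bounded. Then (W) holds with $\kappa=\sqrt{\pi/2}$.*

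The lemma covers all boxes $|a_I|\le b_I$ and all Besov bodies with $p,q\in[2,\infty]$, of isotropic, anisotropic or mixed smoothness.

For the upper bounds we assume only:

**(E)** The errors are independent, with $\boldsymbol E\xi_i=0$, $\boldsymbol E\xi_i^2=\sigma^2$ and $\boldsymbol E\xi_i^6\le C_6\sigma^6$ for a known $C_6$.

### 2.2. The test

Let $\mathcal S$ be a finite collection of subspaces of $H$. To each $S\in\mathcal S$ attach numbers $D_S\ge\max(1,\dim S)$ and $u_S\ge\sqrt{D_S}$. The test rejects if one of the statistics
$$T_S=|P_SY|^2-\sigma^2(\dim S+u_S)\tag{2.1}$$
is positive. This is the type of procedure used by Spokoiny (2001) and by Baraud, Huet and Laurent (2003).

### 2.3. Estimation of $\sigma^2$

If $\sigma$ is unknown, keep only the subspaces with $2D_S+u_S\le m$, and replace $\sigma^2$ in (2.1) by
$$\widehat\sigma_S^2=|(\Pi-P_S)Y|^2/(m-\dim S).$$

### 2.4. Subspaces and critical values

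Let $J=\lceil\log_2(m+1)\rceil$. A *weight sequence* is a vector $w=(w_1,\dots,w_J)$ with
$$1\le w_j\le2^j,\qquad\sum_je^{-w_j}\le2.$$
An example is $w_j=1+2\log j$. Put $u_0=0$ and $u_j=\sqrt{2^jw_j}$.

For $1\le j\le J$, let $S_j\subset H$ attain $d_{2^j-1}(K)$. The *multilevel test* $\phi_{w,K}$ uses these subspaces, with $D_{S_j}=2^j$ and $u_{S_j}=\lambda u_j$. The constant $\lambda$ is given by Proposition 3.1. The same test serves all dilates $LK$, $L>0$.

*Remark 2.1.* If $K=A[-1,1]^N$ for a matrix $A$, nearly optimal subspaces come from a semidefinite program. Minimize $\operatorname{tr}\Delta$ over diagonal $\Delta$ and symmetric $M$ subject to
$$0\preceq M\preceq I,\qquad \operatorname{tr}M\le k,\qquad \Delta\succeq A^\top(I-M)A.$$
For $B\succeq0$, the least trace of a diagonal $\Delta\succeq B$ is at most $\frac\pi2\max_{|x_i|\le1}x^\top Bx$, see Nesterov (1998). So the value of the program is at most $\frac\pi2d_k(K)^2$. The eigenvectors of $M$ with eigenvalues above $1/2$ span a space $S$ with $\dim S\le2k$ and $I-P_S\preceq2(I-M)$. Hence $\operatorname{dist}(\theta,S)^2\le\pi d_k(K)^2$ on $K$.

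## 3. Main results

Define
$$R(K)=\min_{k\ge0}\{\sigma^2\sqrt k+d_k(K)^2\},\qquad R_w(K)=\min_{0\le j\le J}\{\sigma^2u_j+d_{2^j-1}(K)^2\}.$$
The terms $k=0$ and $j=0$ reflect that the alternative is empty for $\rho\ge d_0(K)$.

### 3.1. Behavior under the null

**Proposition 3.1.** *Assume (E). With $\sigma$ known or estimated, the level of the test (2.1) is at most*
$$C\sum_{S\in\mathcal S}\Big[\exp\Big(-c\min\Big\{\frac{u_S^2}{D_S},u_S\Big\}\Big)+\frac{D_S+u_S}{u_S^3}\Big],$$
*where $c,C$ depend only on $C_6$. For Gaussian errors the second term can be omitted. There is $\lambda=\lambda(\alpha,C_6)\ge1$ for which every test $\phi_{w,K}$ has level $\alpha$.*

### 3.2. Sensitivity of the test

**Proposition 3.2.** *Assume (E). With $\sigma$ known or estimated, the test (2.1) rejects with probability at least $1-\beta$ whenever*
$$|\theta|^2>C\min_{S\in\mathcal S}\{\sigma^2u_S+\operatorname{dist}(\theta,S)^2\}.$$
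*In particular, for known $\sigma$,*
$$\rho(\phi_{w,K},LK)^2\le CR_w(LK)\qquad\text{for all }L>0.$$
*For estimated $\sigma$ the same holds with the minimum in $R_w$ restricted to $j=0$ and $2^j\le m/(\lambda+2)$. The constants depend only on $\alpha,\beta,C_6$.*

### 3.3. Optimality under an arbitrary design

In the rest of Section 3 the errors are $\mathcal N(0,\sigma^2)$ and $\sigma$ is known. The lower bounds then apply also to any model containing this one.

**Theorem 3.1.** *If $K$ satisfies (W), then*
$$cR(K)\le\rho^*(K)^2\le CR(K),$$
*where $C$ depends only on $\alpha,\beta$, and $c$ only on $\alpha,\beta,\kappa$. The upper bound is attained by a test (2.1) with one subspace. For the classes of Lemma 2.1, both constants depend only on $\alpha$ and $\beta$.*

The best subspace depends on the radius of the class. The next theorem shows that multilevel tests achieve, up to a constant, every compromise between different radii that any test can achieve.

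**Theorem 3.2.** *Fix $\kappa$. For every test $\phi$ of level $\alpha$ there is a weight sequence $w$ such that*
$$\rho(\phi,K)^2\ge cR_w(K)$$
*simultaneously for all $K\subset H$ satisfying (W). Consequently, for each such $K$,*
$$\rho(\phi_{w,K},LK)\le C\rho(\phi,LK)\qquad\text{for all }L>0.$$
*The constants depend only on $\alpha,\beta,\kappa$.*

*Remark 3.1.* Among any $M$ levels, one has $w_j\ge\log(M/2)$. With $M$ of order $\log n$, this is the source of the iterated logarithm in Spokoiny (1996). Under an irregular design fewer levels may matter, and $R_w$ accounts for this. That a test must share its power between directions is also the theme of Janssen (2000).

### 3.4. Power against Hölder alternatives

Let $X_1,\dots,X_n\in\mathbb R^d$, with repetitions allowed. For $s>0$ put $q=\lceil s\rceil-1$. The class $\mathcal H(s,L)$ consists of the functions on $\mathbb R^d$ whose partial derivatives of order $q$ are Hölder with exponent $s-q$ and constant $L$. Write $K_{s,L}=\overline{\Pi\mathcal H(s,L)}$; this set may be unbounded. Define
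$$Q_k(s)=\min_{Z\subset\mathbb R^d,\ 1\le\#Z\le k}\ \sum_{i=1}^n\operatorname{dist}(X_i,Z)^{2s}.$$
For $s=1$ this is the $k$-means cost of the design.

**Theorem 3.3.** *Let $\dim V\le p_0$.*

*(i) For every design and all $s,L,\sigma>0$,*
$$\sigma^2+\rho^*(K_{s,L})^2\asymp\min_{k\ge1}\{\sigma^2\sqrt k+L^2Q_k(s)\},\tag{3.1}$$
*with constants depending only on $s,d,p_0,\alpha,\beta$.*

*(ii) Let $0<s_0<s_1$, $n\ge16$ and $x_n=\log\log n$. For every design there is one test $\phi$ of level $\alpha$ such that, for all $s\in[s_0,s_1]$ and $L>0$,*
$$\rho(\phi,K_{s,L})^2\le C\min_{k\ge1}\{\sigma^2(\sqrt{kx_n}+x_n)+L^2Q_k(s)\},$$
*where $C$ depends only on $s_0,s_1,d,\alpha,\beta$.*

*Remark 3.2.* For a regular grid in $[0,1]^d$ we have $Q_k(s)\asymp nk^{-2s/d}$ when $k\le cn$. For $s>d/4$ and fixed $L,\sigma$, (3.1) then gives Ingster's rate $n^{-2s/(4s+d)}$ in the empirical norm. For $d=1$ and $X_i=2^{-i}$ we have $Q_k(s)\asymp4^{-sk}$ when $k<n$, and the right side of (3.1) is of order $\sigma^2\sqrt{\min\{n,\log(2+L/\sigma)\}}$.

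Approximation on partitions adapted to a measure goes back to Birman and Solomyak (1967). Asymptotic orders of widths for a fixed measure are studied by Kesseböhmer and Niemann (2022).

### 3.5. The role of condition (W)

Let $\mathcal R(K)$ be the minimax risk for estimating $\theta\in K$ from $\theta+\sigma g$ under squared Euclidean loss. The best projection estimator has maximal risk
$$\mathcal E(K)=\min_{k\ge0}\{\sigma^2k+d_k(K)^2\}.$$

**Theorem 3.4.** *(i) If (W) holds, then $\mathcal E(TK)\le C\kappa^2\mathcal R(TK)$ for all linear maps $T$ and all $\sigma$, with an absolute constant $C$. Conversely, if $\mathcal E(TK)\le\kappa\,\mathcal R(TK)$ for all $T$ and $\sigma$, then (W) holds.*

*(ii) Let $\mathcal F$ be the unit ball of a Banach space $\mathcal X$, and let $V=\{0\}$. Suppose that $\rho^*(K)^2\ge cR(K)$ with one constant $c>0$, for all $\sigma$ and all designs consisting of continuous linear functionals. Then $\mathcal X^*$ has cotype $q$ for every $q>2$.*

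Thus weak cotype 2 of the dual space suffices for (1.2) to hold under all such designs, and cotype $q$ for all $q>2$ is necessary. We do not know the exact condition for testing.

## 4. Proofs

### 4.1. Proof of Lemma 2.1

The set $TK$ is the closure of $\{\sum a_Iv_I:a\in\mathcal A\}$, where $v_I=T\Pi\psi_I$. Setting coordinates to zero maps $\mathcal A$ into itself. So $TK$ is the Hausdorff limit of the sets generated by finitely many indices, and $d_k$ and $\ell$ are continuous under this limit. We may therefore assume that there are finitely many indices, that all $v_I\ne0$, that no coordinate vanishes identically on $\mathcal A$, and that $\mathcal A$ is compact.

Let $a^*\ge0$ maximize $\sum|a_I||v_I|$ over $\mathcal A$, with maximum $b$. Orthosymmetry gives
$$\ell(TK)\ge\boldsymbol E\sum a_I^*|\langle g,v_I\rangle|=\sqrt{2/\pi}\;b.$$
For $a\in\mathcal A$, quadratic convexity shows that
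$$\varepsilon\mapsto\sum|v_I|\big((1-\varepsilon)a_I^{*2}+\varepsilon a_I^2\big)^{1/2},\qquad0\le\varepsilon\le1,$$
is maximal at $0$. Its derivative there cannot be $+\infty$, so all $a_I^*>0$. Since the derivative is nonpositive, $\sum|v_I|a_I^2/a_I^*\le b$.

The matrix $\Sigma=\sum a_I^*v_Iv_I^\top/|v_I|$ has trace $b$. If a unit vector $y$ is orthogonal to its $k$ leading eigenvectors, then $y^\top\Sigma y\le b/(k+1)$. By the Cauchy–Schwarz inequality,
$$\sum|a_I\langle v_I,y\rangle|\le\Big(\sum|v_I|a_I^2/a_I^*\Big)^{1/2}(y^\top\Sigma y)^{1/2}\le\frac b{\sqrt{k+1}}.$$
Hence $d_k(TK)\le b/\sqrt{k+1}$. $\square$

### 4.2. Proof of Propositions 3.1 and 3.2

Fix $S$ and write $u=u_S$, $D=D_S$. For known $\sigma$ put $M=P_S$. For estimated $\sigma$ put
$$M=P_S-a(\Pi-P_S),\qquad a=\frac{\dim S+u}{m-\dim S}\le1,$$
so that $\operatorname{tr}M=-u$. In both cases $\|M\|\le1$, $\operatorname{tr}M^2\le2D+u\le3u^2$, and
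$$T_S=\theta^\top M\theta+2\langle M\theta,\xi\rangle+(\xi^\top M\xi-\sigma^2\operatorname{tr}M)-\sigma^2u.\tag{4.1}$$

Under the null $\theta=0$, so Proposition 5.3 and a union bound give the bound on the level. For $\phi_{w,K}$, the inequalities $1\le w_j\le2^j$ show that this bound is at most
$$C\sum_je^{-c\lambda w_j}+C\lambda^{-2}\sum_j2^{-j/2}\le Ce^{1-c\lambda}+C\lambda^{-2}$$
once $c\lambda\ge1$. This is below $\alpha$ for large $\lambda$.

For the power, note that $\theta^\top M\theta\ge|\theta|^2-2\operatorname{dist}(\theta,S)^2$. The two random terms of (4.1) are centered, with variances at most $4\sigma^2|\theta|^2$ and $C\sigma^4u^2$. By Chebyshev's inequality, with probability at least $1-\beta$,
$$T_S\ge|\theta|^2-2\operatorname{dist}(\theta,S)^2-C\sigma|\theta|-C\sigma^2u.$$
Since $u\ge1$, this is positive under the stated condition. $\square$

### 4.3. Proof of Theorem 3.2

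Call a prior on $H$ *$(j,t)$-flat* if $|\theta|\le t$ almost surely and
$$\boldsymbol Ee^{\langle v,\theta\rangle}\le\exp(A\,2^{-j}t^2|v|^2)\qquad\text{for all }v.$$
Here $A=C\kappa^2$ with a large absolute constant $C$. Write $\delta_j=d_{2^j-1}(K)$. Proposition 5.1 with $k=2^{j-1}$, followed by Proposition 5.2, gives:

$(*)$ If $K$ satisfies (W), $j\ge1$ and $0<t\le\delta_{j-1}/(64\kappa)$, there is a $(j,t)$-flat prior on $K\cap\{|\theta|\ge t/8\}$.

*Construction of the weights.* Let $\tau_j$ be the infimum of those $t$ for which $\phi$ has average power at least $1-\beta$ under some $(j,t)$-flat prior on $f=\theta$. If there is no such $t$, put $\tau_j=\infty$. Let $x_j=A2^{-j}\tau_j^4/\sigma^4$. These numbers do not involve $K$.

Suppose that $M\ge1$ of the $x_j$ are smaller than $x$. For each of these indices choose a prior $\pi_j$ as above, with $A2^{-j}t_j^4/\sigma^4<x$. Let $\Lambda_j$ be the likelihood ratio of the corresponding mixture with respect to $\boldsymbol P_0$. For $j\le k$,
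$$\boldsymbol E_0\Lambda_j\Lambda_k=\iint e^{\langle\theta,\theta'\rangle/\sigma^2}\,\pi_j(d\theta)\,\pi_k(d\theta')\le\exp\Big(\frac{At_j^2t_k^2}{2^k\sigma^4}\Big)\le\exp\big(x2^{-(k-j)/2}\big).$$
We have $e^{ax}-1\le a(e^x-1)$ for $0\le a\le1$, and $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$. So the average $\bar\Lambda$ of the $M$ likelihood ratios has variance at most $6(e^x-1)/M$ under $\boldsymbol P_0$. On the other hand,
$$1-\alpha-\beta\le\boldsymbol E_0\phi(\bar\Lambda-1)\le\tfrac12(\operatorname{Var}_0\bar\Lambda)^{1/2}.$$
Thus $M\le b(e^x-1)$ with $b=2(1-\alpha-\beta)^{-2}$.

It follows that the $i$-th smallest $x_j$ is at least $\log(1+i/b)$. The numbers $w_j'=(b+1)x_j$ therefore satisfy $w_j'\ge1$ and
$$\sum_je^{-w_j'}\le\int_0^\infty(1+y/b)^{-b-1}dy=1.$$
Hence $w_j=\min(w_j',2^j)$ is a weight sequence, and $\tau_j^2\ge c\sigma^2u_j$.

*The lower bound.* Let $K$ satisfy (W). If $8\rho(\phi,K)<t\le\delta_{j-1}/(64\kappa)$, then $\phi$ has power at least $1-\beta$ on the support of the prior in $(*)$, so $t\ge\tau_j$. Therefore $8\rho(\phi,K)\ge\min\{\delta_{j-1}/(64\kappa),\tau_j\}$, and
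$$\rho(\phi,K)^2\ge c\min\{\delta_{j-1}^2,\sigma^2u_j\},\qquad1\le j\le J.$$

Take the first $j\ge1$ with $\delta_j^2\le\sigma^2u_j$. It exists because $\delta_J=0$. Then $R_w(K)\le2\sigma^2u_j$. Also $R_w(K)\le\sigma^2u_{j-1}+\delta_{j-1}^2\le2\delta_{j-1}^2$. This proves the first assertion. The second follows from Proposition 3.2, since $LK$ satisfies (W) with the same constant. $\square$

### 4.4. Proof of Theorem 3.1

Since $w_j\ge1$, we have $R_w(K)\ge R(K)$ for every weight sequence. Theorem 3.2 gives the lower bound.

Let $k$ attain $R(K)$. If $k=0$, every test has $\rho(\phi,K)^2\le R(K)$. Otherwise take $S$ attaining $d_k(K)$, with $D_S=k$ and $u_S=\lambda\sqrt k$ for a large $\lambda$, and apply Propositions 3.1 and 3.2. $\square$

### 4.5. Proof of Theorem 3.3

We first find a large box inside the Hölder class.

**Lemma 4.1.** *Let $k\ge4$ and $\tau=Q_k(s)/k>0$. There are $M\ge ck-1$ functions $v_1,\dots,v_M$ with disjoint supports such that $|v_i|^2\ge cL^2\tau$, and $\sum a_iv_i\in\mathcal H(s,L)$ whenever all $|a_i|\le1$. Here $c$ depends only on $s$ and $d$.*

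*Proof.* A *bump of scale $r$* is a function $cLr^s\psi((x-z)/r)$, where $\psi$ is a fixed smooth function with compact support. For small $c$, any finite combination of bumps with disjoint supports and coefficients in $[-1,1]$ lies in $\mathcal H(s,L)$. Indeed, the Hölder constant of one bump does not depend on $r$, and any two points meet at most two supports.

Choose a finite nonempty set $Z$ minimizing $E+\tau\,\#Z$, where
$$E=\sum_i\delta(X_i)^{2s},\qquad\delta(x)=\operatorname{dist}(x,Z).$$
Either $\#Z>k$ or $E\ge Q_k(s)$. In both cases $E+\tau\,\#Z\ge\tau k$. Put $\eta=5^{-2s}/4$.

*Case 1: $E\ge\eta\tau\,\#Z$.* Then $E\ge c\tau k$. Take a Whitney decomposition of $\mathbb R^d\setminus Z$, see Stein (1970, Chapter VI). Its cubes $U$ satisfy
$$\operatorname{diam}U\le\operatorname{dist}(U,Z)\le4\operatorname{diam}U,$$
and each dilate $\frac98U$ meets at most $C(d)$ other such dilates. Assign each design point outside $Z$ to a cube containing it, and let $e(U)$ be the contribution of $U$ to $E$.

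Adding the center of $U$ to $Z$ at least halves $\delta$ on $U$. Minimality of $Z$ gives $(1-4^{-s})e(U)\le\tau$. By a greedy coloring, some finite family of cubes with disjoint dilates has $\sum e(U)\ge c\tau k$. This family contains at least $ck-1$ disjoint groups, each with total contribution between $\tau$ and $C\tau$.

For each cube take a bump of scale $\operatorname{diam}U$, equal to $cL(\operatorname{diam}U)^s$ on $U$ and supported in $\frac98U$. Since $\delta\le5\operatorname{diam}U$ on $U$, its squared norm is at least $cL^2e(U)$. Let $v_i$ be the sum of the bumps of the $i$-th group.

*Case 2: $E<\eta\tau\,\#Z$.* Then $\#Z\ge k/2\ge2$. Assign each design point to a nearest point of $Z$. For $z\in Z$, let $E_z$ be its contribution to $E$, and put
$$r_z=\operatorname{dist}(z,Z\setminus\{z\}),\qquad n_z=\#\{i:|X_i-z|\le r_z/4\}.$$
After $z$ is deleted, a point assigned to it is at distance at most $\delta+r_z\le5\max(\delta,r_z/4)$ from the remaining set. By minimality the deletion increases $E$ by at least $\tau$. Hence
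$$4\eta\tau\le E_z+n_z(r_z/4)^{2s}.$$
At least half of the points $z$ have $E_z\le2\eta\tau$, and for these $n_zr_z^{2s}\ge c\tau$. The open balls $B(z,r_z/2)$ are disjoint. For each such $z$ take a bump supported in this ball and equal to $cLr_z^s$ on the closed ball of radius $r_z/4$. $\square$

*Lower bound in (i).* Let $k\ge1$ be the first index with $L^2Q_{k+1}(s)\le\sigma^2\sqrt{k+1}$. It exists because $Q_j(s)=0$ for $j\ge n$. The right side of (3.1) is at most $2\sigma^2\sqrt{k+1}$. If $k$ is bounded by a constant depending on $s,d,p_0$, the term $\sigma^2$ on the left suffices.

Otherwise $L^2Q_k(s)>\sigma^2\sqrt k$, and Lemma 4.1 gives $M\ge\max(ck,4p_0)$ orthogonal vectors $v_i$. Shrink them to a common squared length $a=c\sigma^2/\sqrt k$. The set
$$K_0=\Pi\Big\{\sum a_iv_i:|a_i|\le1\Big\}\subset K_{s,L}$$
satisfies (W) by Lemma 2.1. Let $S\subset H$ have dimension at most $M/4$. Averaging over the signs $a_i=\pm1$ gives
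$$\max_{\theta\in K_0}\operatorname{dist}(\theta,S)^2\ge\sum_i\operatorname{dist}(v_i,V+S)^2\ge a(M-p_0-\dim S)\ge aM/2.$$
So $R(K_0)\ge\min\{aM/2,\ \sigma^2\sqrt{M/4}\}\ge c\sigma^2\sqrt k$. Theorem 3.1 applied to $K_0$ completes the bound.

*Upper bound in (i).* Let $Z$ attain $Q_k(s)$. Let $S$ be the image under $\Pi$ of the piecewise polynomials of degree at most $q$ on the Voronoi cells of $Z$. Then $\dim S\le Ck$. Taylor expansion at the points of $Z$ gives $\operatorname{dist}(\theta,S)^2\le CL^2Q_k(s)$ on $K_{s,L}$. Apply Propositions 3.1 and 3.2.

*Proof of (ii).* Let $k$ run over $1,2,4,\dots,2^{\lceil\log_2n\rceil}$. Let $s'$ run over the points of $[s_0,s_1]$ of the form $s_0+i/\log n$, $i\ge0$. Let $Z_{k,s'}$ be the union of a set attaining $Q_k(s')$ and a set of at most $k$ points minimizing the covering radius $\max_i\operatorname{dist}(X_i,Z)$. We claim that, for $s'\le s\le s'+1/\log n$,
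$$\sum_i\operatorname{dist}(X_i,Z_{k,s'})^{2s}\le e^{1/s_0}Q_k(s).\tag{4.2}$$
This is clear if the minimal covering radius is zero. Otherwise rescale the design so that this radius is $1$. All distances on the left are then at most $1$, so the left side is at most $Q_k(s')$. Also $Q_k(s)\ge1$. By Hölder's inequality,
$$Q_k(s')\le n^{1-s'/s}Q_k(s)^{s'/s}\le e^{1/s_0}Q_k(s),$$
which proves (4.2).

Form subspaces as in (i) from the sets $Z_{k,s'}$, using polynomials of degree at most $\lceil s_1\rceil-1$. There are at most $C\log^2n$ of them, and we may take $D_S=Ck$. Put $u_S=\lambda(\sqrt{kx_n}+x_n)$. By the Gaussian case of Proposition 3.1, the level is at most $Ce^{(2-c\lambda)x_n}\le\alpha$ for large $\lambda$. Proposition 3.2 and (4.2) give the assertion, since rounding $k$ up to a power of two costs only a constant. $\square$

### 4.6. Proof of Theorem 3.4

(i) Since (W) passes to $TK$, it suffices to consider $K\ne\{0\}$ itself. Let $k\ge0$ be the first index with $d_{k+1}^2\le\sigma^2(k+1)$. As in Section 4.3,
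$$\mathcal E(K)\le2\min\{d_k^2,\sigma^2(k+1)\}.$$
Apply Proposition 5.1 with $k+1$ in place of $k$, and shrink its $N$ points to the norm $t=\min\{r,\frac14\sigma\sqrt{\log N}\}$. They are $t/4$-separated, and their pairwise Kullback–Leibler divergences are at most $\frac18\log N$. Fano's inequality, or the two-point bound if $N<4$, gives
$$\mathcal R(K)\ge ct^2\ge c\kappa^{-2}\mathcal E(K).$$

For the converse, let $K'=TK$ and let $\widehat\theta$ be the point of $K'$ nearest to $\theta+\sigma g$. Then $|\widehat\theta-\theta|^2\le\sigma\langle g,\widehat\theta-\theta\rangle$, so $\mathcal R(K')\le\sigma\ell(K')$. If $d_k(K')>0$, take $\sigma=d_k(K')/\sqrt{k+1}$. Then $d_k(K')^2\le\mathcal E(K')\le\kappa\sigma\ell(K')$, which is (W).

(ii) Let $q_0\in[2,\infty]$ be the infimum of the cotypes of $\mathcal X^*$, and suppose that $q_0>2$. By the theorem of Maurey and Pisier (1976), for each $n$ there are $x_1^*,\dots,x_n^*\in\mathcal X^*$ with
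$$\tfrac12\|y\|_{q_0}\le\Big\|\sum y_ix_i^*\Big\|\le\|y\|_{q_0}\qquad\text{for all }y\in\mathbb R^n.$$
For this design $\frac12B_p\subset K\subset B_p$, where $B_p$ is the unit ball of $\ell_p^n$ and $p<2$ is conjugate to $q_0$.

Take $\sigma^2=n^{-1/2}$. Averaging over the coordinate vectors gives $d_k(K)^2\ge(1-k/n)/4$, so $R(K)\ge1/8$. On the other hand, $|\theta|^2\le\|\theta\|_\infty^{2-p}$ on $K$. The test based on $\max_i|Y_i|$ therefore gives
$$\rho^*(K)^2\le\big(C\sigma\sqrt{\log n}\big)^{2-p}\to0,$$
a contradiction. $\square$

## 5. Appendix

### 5.1. From widths to packings near the origin

**Proposition 5.1.** *Let $K$ satisfy (W), let $k\ge1$, and suppose that $\delta=d_{k-1}(K)>0$. Put $r=\delta/(64\kappa)$. Then $K$ contains $N\ge2$ points of norm $r$, at mutual distances at least $r/4$, with*
$$\log N\ge ck/\kappa^2,$$
*where $c$ is an absolute constant.*

Comparisons between widths and global covering numbers are classical, see Gordon, König and Schütt (1987) and Pisier (1989), and the first two steps below use the methods of that theory. A global packing is not enough for testing, because a few very long axes of $K$ could account for it. The third step brings the packing close to the origin. Its use of a Johnson–Lindenstrauss embedding of a net to build a continuous map is related to Cohen, DeVore, Petrova and Wojtaszczyk (2022).

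We need four known results.

(a) *John (1948).* If the unit ball is the ellipsoid of least volume containing a symmetric convex body in $\mathbb R^k$, the body contains unit vectors $e_i$ with $\sum c_ie_ie_i^\top=I$ for some $c_i>0$.

(b) *Gordon (1985).* Let $K'$ lie in the unit ball of $\mathbb R^{k_1}$, and let $G$ be a $k_1\times\nu$ standard Gaussian matrix. Then
$$\boldsymbol E\min_{|x|=1}h_{K'}(Gx)\ge\ell(K')-\sqrt\nu,\qquad\boldsymbol E\|G\|\le\sqrt{k_1}+\sqrt\nu.$$

(c) *Johnson and Lindenstrauss (1984).* For $N+1\ge3$ points of a Euclidean space there is a linear map into $\mathbb R^{\nu'}$, $\nu'\le C\log N$, that multiplies their mutual distances by factors in $[3/4,5/4]$.

(d) *Borsuk–Ulam.* An odd continuous map from the unit sphere of $\mathbb R^\nu$ into $\mathbb R^{\nu'}$ has a zero if $\nu'<\nu$.

*Proof.* If $k<64\kappa^2$, two opposite points of norm $r$ suffice. So assume that $\nu=\lfloor k/(64\kappa^2)\rfloor\ge1$.

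*Step 1: reduction to dimension $k$.* Choose $\theta_1,\dots,\theta_k\in K$ spanning a parallelotope of maximal volume. This volume is positive because $\delta>0$. Each $\theta_i$ is at distance at least $\delta$ from the span of the others, since otherwise replacing it would increase the volume.

Let $E$ be the span of the $\theta_i$, and let $\Theta:\mathbb R^k\to E$ have columns $\theta_i$. The norms of the rows of $\Theta^{-1}$ are the reciprocals of the above distances. Thus $\|\Theta^{-1}\|_F\le\sqrt k/\delta$ in the Frobenius norm.

Write the ellipsoid of least volume containing $P_EK$ as the image of the unit ball under a positive definite operator $A$ on $E$. It contains each $\theta_i$, so $\|A^{-1}\Theta\|_F\le\sqrt k$. Hence
$$\operatorname{tr}A^{-1}\le\|A^{-1}\Theta\|_F\,\|\Theta^{-1}\|_F\le k/\delta.$$
The eigenvectors of $A$ with eigenvalues at least $\delta/2$ therefore span a space $E_1$ of dimension $k_1\ge k/2$.

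*Step 2: a subspace on which $h_K$ is large.* The set $K'=P_{E_1}A^{-1}P_EK$ lies in the unit ball of $E_1$. Apply (a) to $A^{-1}P_EK$, and note that $\sum c_i=k$. For a subspace $S\subset E_1$ with $\dim S\le k/4$,
$$\sum c_i\,|(P_{E_1}-P_S)e_i|^2=k_1-\dim S\ge k/4.$$
Thus $d_{\lfloor k/4\rfloor}(K')\ge1/2$, and (W) gives $\ell(K')\ge\sqrt k/(4\kappa)$. By (b),
$$\boldsymbol E\Big[\min_{|x|=1}h_{K'}(Gx)-\frac{\|G\|}{16\kappa}\Big]\ge\frac{\sqrt k}{4\kappa}-\frac{\sqrt k}{8\kappa}-\frac{2\sqrt k}{16\kappa}=0.$$
So the expression in brackets is nonnegative for some injective $G:\mathbb R^\nu\to E_1$. On the range of this $G$ we have $h_{K'}(z)\ge|z|/(16\kappa)$.

For $z\in E_1$ we have $h_{K'}(z)=h_K(A^{-1}z)$ and $|A^{-1}z|\le2|z|/\delta$. Hence, on the $\nu$-dimensional space $W=A^{-1}G\mathbb R^\nu$,
$$h_K(y)\ge2r|y|.\tag{5.1}$$

*Step 3: localization.* For a unit vector $y\in W$, let $\theta(y)$ be the point of $K$ nearest to $ty$, where $t=d_0(K)^2/(2r)$. This map is continuous and odd. The point $\theta(y)$ maximizes $\langle y,\theta\rangle-|\theta|^2/(2t)$ over $K$, so (5.1) gives $|\theta(y)|\ge\langle y,\theta(y)\rangle\ge r$. Therefore
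$$\gamma(y)=r\,\theta(y)/|\theta(y)|$$
is an odd continuous map from the unit sphere of $W$ into $K\cap\{|\theta|=r\}$.

Let $\mathcal N$ be a maximal symmetric subset of the range of $\gamma$ with mutual distances at least $r/4$, and let $N=\#\mathcal N\ge2$. Every $\gamma(y)$ is at distance less than $r/4$ from $\mathcal N$, since otherwise $\pm\gamma(y)$ could be added. Let $B$ be the map given by (c) for $\mathcal N\cup\{0\}$, and define
$$F(y)=\sum_{x\in\mathcal N}\big(r/4-|\gamma(y)-x|\big)_+\,Bx.$$
This map is continuous and odd.

Fix $y$ and a point $x_0$ with positive coefficient in the sum. Every other point $x$ with positive coefficient has $|x-x_0|<r/2$, so $|Bx-Bx_0|\le5r/8$. But $|Bx_0|\ge3r/4$. All these $Bx$ thus lie in one ball that misses the origin, and so $F(y)\ne0$. By (d), $\nu\le\nu'\le C\log N$. $\square$

### 5.2. From packings to priors

The uniform distribution on a packing may be strongly correlated with a few directions. The tilt below removes this correlation. It resembles the passage to a spread subfamily in Alweiss, Lovett, Wu and Zhang (2021).

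**Proposition 5.2.** *Let a symmetric convex set $K$ contain a set $\mathcal N$ of $N\ge2$ points of norm at most $r$, at mutual distances at least $r/4$. For every $t\in(0,r]$ there is a random vector $\theta\in K$ with $t/8\le|\theta|\le t$ and*
$$\boldsymbol Ee^{\langle v,\theta\rangle}\le\exp\big(t^2|v|^2/\log N\big)\qquad\text{for all }v.$$

*Proof.* By scaling we may take $t=r$. Put $a=r^2/\log N$. The function
$$\Phi(z)=\log\sum_{x\in\mathcal N}e^{\langle z,x\rangle}-\frac a2|z|^2$$
attains its maximum at some point $z$. Let $\pi(x)$ be the distribution on $\mathcal N$ proportional to $e^{\langle z,x\rangle}$. Since $\Phi(z)\ge\Phi(0)=\log N$,
$$\pi(x)\le N^{-1}\exp\big(\langle z,x\rangle-a|z|^2/2\big)\le N^{-1}e^{r^2/(2a)}=N^{-1/2}.$$
Since $\Phi(z+v)\le\Phi(z)$,
$$\sum_x\pi(x)e^{\langle v,x\rangle}\le\exp\big(a\langle z,v\rangle+a|v|^2/2\big).$$

Let $x,x'$ be independent with law $\pi$, and put $\zeta=(x-x')/2\in K$. This vector is symmetric, and the two bounds give
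$$\boldsymbol P(\zeta\ne0)\ge1-2^{-1/2}>1/4,\qquad\boldsymbol E\cosh\langle v,\zeta\rangle\le e^{a|v|^2/4}.$$
Let $\theta$ have the law of $\zeta$ given $\zeta\ne0$. Then $r/8\le|\theta|\le r$, and
$$\boldsymbol Ee^{\langle v,\theta\rangle}=\boldsymbol E\cosh\langle v,\theta\rangle\le1+4\big(e^{a|v|^2/4}-1\big)\le e^{a|v|^2}.\qquad\square$$

### 5.3. Deviation probabilities for quadratic forms

The next bound uses Lindeberg's replacement method, as in the Appendix of Spokoiny (2001).

**Proposition 5.3.** *Assume (E). Let $M$ be symmetric, with $\|M\|\le1$ and $\operatorname{tr}M^2\le F$. Then $\operatorname{Var}(\xi^\top M\xi)\le C\sigma^4F$, and for $u>0$,*
$$\boldsymbol P\big(|\xi^\top M\xi-\sigma^2\operatorname{tr}M|\ge\sigma^2u\big)\le C\exp\big(-c\min\{u^2/F,u\}\big)+CF/u^3.$$
*The constants depend only on $C_6$. For Gaussian errors the last term can be omitted.*

*Proof.* Take $\sigma=1$. For Gaussian errors, diagonalize $M$ and apply Bernstein's inequality.

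In general, the centered form is $U_1+U_2$, where
$$U_1=\sum_iM_{ii}(\xi_i^2-1),\qquad U_2=\sum_{i\ne l}M_{il}\xi_i\xi_l.$$
Each part has variance at most $CF$. Put $b_i^2=\sum_lM_{il}^2\le1$. Choose a smooth $\psi$ with values in $[0,1]$ that vanishes on $[-u/4,u/4]$, equals $1$ outside $(-u/2,u/2)$, and has $|\psi'''|\le Cu^{-3}$.

Replace the variables $\xi_i^2-1$ in $U_1$, and the variables $\xi_i$ in $U_2$, one at a time by independent centered normal variables of the same variance. Each part is affine in the variable being replaced. Its coefficient is independent of that variable and has fourth moment at most $Cb_i^4$. By Taylor's formula, the $i$-th replacement changes $\boldsymbol E\psi(U_1)$ or $\boldsymbol E\psi(U_2)$ by at most $Cb_i^3u^{-3}$. The total change is at most $CFu^{-3}$.

After all replacements, $U_1$ is normal with variance at most $CF$. The part $U_2$ is a centered Gaussian quadratic form whose matrix has norm at most $2$ and squared Frobenius norm at most $F$. The Gaussian bounds complete the proof. $\square$
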